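\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[compact]{titlesec}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{\textit{#1:}} {\itshape #2}\par\smallskip}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\eop}{\hfill\ensuremath{\blacksquare}\par\medskip}

\title{Globally Optimal Unfolding:\\ \large The Complexity of As-Isometric-As-Possible Flattening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isometric manifold learning and surface parameterization both try to flatten a curved manifold with the least possible distortion. The standard distortion measure, the as-rigid-as-possible energy, is non-convex, and existing solvers do not guarantee its global minimum. In this paper, we show that the cost of reaching this minimum on a surface is governed by topology. For a triangulated disc of size $N$ with $\beta$ holes, we compute a map whose mean distortion is within $\varepsilon$ of the global optimum in time $\exp(O(\sqrt{\beta+1}\,\log^4(N/\varepsilon)))$. No assumption is made on curvature, on geodesic convexity, or on the existence of a nearly isometric map. In higher genus the same bound holds with $\beta+1$ in place of its square root, where $\beta$ is the first Betti number. Every fixed topology is thus handled in quasi-polynomial time. Conversely, with arbitrarily many holes the optimum is NP-hard to approximate within a polynomial factor even for flat surfaces, and both exponents of $\beta$ are optimal under the Exponential Time Hypothesis. Finally, we show that in dimensions three and higher the problem is already NP-hard for topological balls.
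\end{abstract}

\section{Introduction}

A $d$-dimensional manifold found in data, or modeled by a mesh, is rarely isometric to a region of $\R^d$. Any choice of $d$ coordinates distorts it, and one would like to make the best choice. Budninskiy, Yin, Feng, Tong and Desbrun~\cite{PTU} take this as the aim of manifold learning. Their Parallel Transport Unfolding (PTU) carries frames along paths of the manifold, and is designed to produce low distortion in spite of non-convex boundaries and holes.

In this paper, we ask when the least distortion can provably be attained. On surfaces, curvature and non-convexity turn out to cost at most quasi-polynomial time, while holes carry a price that no algorithm can avoid under standard complexity assumptions.

\subsection{Previous Work}

\paragraph*{Manifold learning.}
Isomap~\cite{Isomap} recovers manifolds that are isometric to convex domains, and a variant of it does so at the minimax rate~\cite{ACC}. Hessian eigenmaps~\cite{DG} and PTU~\cite{PTU} dispense with convexity. For curved manifolds, the analyses in~\cite{ACC,PTU} bound the error on geodesic distances. They do not compare the distortion of the final map with the best possible one.

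\paragraph*{Distortion minimization.}
The as-rigid-as-possible (ARAP) energy integrates the squared distance from the differential of a map to the rotation group. It is usually minimized by alternating or Newton-type iterations~\cite{Liu,Chao}, which seek a local optimum. The same energy is the model case of non-Euclidean elasticity. There, its infimum is known to vanish only when an isometric immersion exists~\cite{LP,KMS}, and its asymptotics for nearly flat metrics are understood~\cite{KM}. In the plane, its critical points can be written in terms of holomorphic functions. This goes back to John's harmonic materials~\cite{John} and was developed by Pinkall and Tervooren~\cite{PT}.

\paragraph*{Hardness of embedding.}
Realizing a graph with prescribed edge lengths is NP-hard~\cite{Saxe}, and so is approximating the least bi-Lipschitz distortion of a finite metric space in $\R^d$~\cite{MS}. These results concern linkages and general metric spaces, rather than $d$-manifolds with a local measure of distortion.

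\subsection{Shortcomings of existing guarantees}
The theory above applies when the manifold is exactly or asymptotically flattenable, or else it describes critical points without selecting the best one. To our knowledge, no subexponential algorithm was known to approach the global ARAP minimum, even for a disc, and no hardness result was known for it either.

\subsection{Overview and contributions}
We determine the complexity of this problem on surfaces in terms of their first Betti number $\beta$, up to polylogarithmic factors in the exponent.
\begin{itemize}[itemsep=0pt]
\item Theorem~1 (Sec.~\ref{sec:discussion}) gives an algorithm that reaches the global minimum of the mean distortion up to an additive error $\varepsilon$. Its running time is exponential in $\sqrt{\beta}$ in genus zero and in $\beta$ in general, and is quasi-polynomial in the size of the mesh and in $1/\varepsilon$.
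\item Theorem~2 (Sec.~\ref{sec:hard}) shows that neither exponent of $\beta$ can be lowered under the Exponential Time Hypothesis, even for flat surfaces and even if a polynomial approximation factor is allowed. It also shows that trivial topology does not help when $d\ge3$.
\end{itemize}
The algorithm optimizes over frame fields. Its starting point (Proposition~1) is an operator form of the holomorphic structure of~\cite{John,PT}. The main new step (Proposition~4) is that a surface of any geometry has balanced cuts across which frames interact through only a few numbers. We borrow the low-rank viewpoint from fast multipole methods~\cite{GR}, the choice of a separating circle from Har-Peled's proof of the planar separator theorem~\cite{HP}, and the pairing of random cuts with dynamic programming from Arora~\cite{Arora}.

\subsection{Notations and assumptions}
We start from a triangulation, and leave its reconstruction from samples to existing methods (see, e.g.,~\cite{ACC}). A \emph{$d$-manifold of size $N\ge2$} is a compact, connected, oriented manifold $\M$ with nonempty boundary, triangulated by at most $N$ Euclidean $d$-simplices. Each simplex has diameter at most $N$ and altitudes at least $1/N$, and the squared edge lengths are rationals of at most $N$ bits. We write $|\M|$ for the volume and $\M^\circ$ for the interior. With distances in the Frobenius norm, set
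\[
E(f)=\frac12\int_\M \dist^2\bigl(df,SO(d)\bigr),\qquad E^*=\inf_{f\in H^1(\M;\R^d)}E(f).
\]
As is usual for ARAP, maps are not required to be injective.

For a surface ($d=2$) with first Betti number $\beta$, we put
\[
\kappa=\sqrt{\beta+1}\ \text{ in genus zero},\qquad \kappa=\beta+1\ \text{ otherwise}.
\]
Genus zero is the single-chart setting of~\cite{PTU}, and $\beta$ is then the number of holes. A surface is \emph{flat} if the angles at each interior vertex sum to $2\pi$. Given $\varepsilon\in(0,\frac12]$, let $\Lambda=N/\varepsilon$. We call a quantity \emph{polynomial} if it is at most $\Lambda^{O(1)}$, and \emph{polynomially small} if it is $\Lambda^{-p}$ for a sufficiently large constant $p$. The letter $C$ denotes constants that may change from line to line.

\section{Primer on Frame-Based Flattening}
Until Sec.~\ref{sec:hard}, $\M$ is a surface and $\R^2=\C$.

\subsection{Frames and Poisson solves}
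The interior $\M^\circ$ is a Riemann surface, vertices included. In an isometric complex coordinate $z$ on a face, we give complex 1-forms the norm $|p\,dz+q\,d\bar z|^2=|p|^2+|q|^2$. The resulting $L^2$ product $\langle\cdot,\cdot\rangle$, linear in its first argument, is conformally invariant. We write $du=\partial u+\bar\partial u$ for the splitting into types $(1,0)$ and $(0,1)$.

A \emph{frame field} is a measurable $(1,0)$-form $\omega$ with $|\omega|=1$, that is, a choice of oriented isometry from almost every tangent plane to $\C$. By definition,
\[
E(f)=\min_{\omega}\|df-\omega\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto the closed space of exact forms $\{du: u\in H^1(\M;\C)\}$. Applying $\Pi$ amounts to a Poisson solve with Neumann conditions, and the best map for a given frame field satisfies $df=\Pi\omega$. The whole difficulty is therefore to choose the frames.

\subsection{Holomorphic structure}
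Let $\mathcal{A}$ be the space of square-integrable holomorphic 1-forms on $\M^\circ$, and let $P$ be the orthogonal projection onto $\mathcal{A}$. For a square-integrable $(1,0)$-form $\omega$, define
\[
K\omega=\partial u-\tfrac12\omega,\qquad\text{where } du=\Pi\omega .
\]

\stmt{Proposition 1}{The operator $K$ is self-adjoint, $\|K\|\le\frac12$, and $K=PKP$. Every frame field satisfies $\|\omega-\Pi\omega\|^2=\frac12|\M|-\langle K\omega,\omega\rangle$. Consequently,
\begin{equation}\label{eq:dual}
E^*=\tfrac12|\M|-\sup_{|\omega|=1}\langle K\omega,\omega\rangle .
\end{equation}}

\pf The operator $K+\frac12$ is the compression of the projection $\Pi$ to $(1,0)$-forms. This gives every claim except $K=PKP$, for which it is enough to show that $K\omega\in\mathcal{A}$. Write $\omega=w\,dz$ in a flat chart away from the vertices, and let $\zeta$ be smooth with compact support in this chart. Integration by parts gives $\langle\bar\partial u,\bar\partial\zeta\rangle=\langle\partial u,\partial\zeta\rangle$, so
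\[
0=\langle du-\omega,d\zeta\rangle=\int(2u_z-w)\,\partial_{\bar z}\bar\zeta .
\]
By Weyl's lemma, $K\omega$ is holomorphic away from the vertices. Isolated singularities of a square-integrable holomorphic 1-form are removable. \eop

\subsection{Discussion}
Frames thus interact only through holomorphic forms. On a disc, every $h\in\mathcal{A}$ is exact, so $K=P/2$ and $E^*=\frac12\inf_{h\in\mathcal{A}}\int_\M(|h|-1)^2$. The least distortion is then exactly half the least distortion of a (possibly branched) conformal map. Problem~\eqref{eq:dual} is still non-convex, but holomorphic forms can be described locally by very few coefficients, and this is what we exploit.

\section{Globally Optimal Unfolding}
The algorithm has four steps:
\begin{enumerate}[itemsep=0pt]
\item Replace~\eqref{eq:dual} by a finite quadratic program, whose matrix is obtained from Poisson solves;
\item Split the variables recursively so that the off-diagonal blocks have low numerical rank;
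\item Solve the program by dynamic programming over this hierarchy;
\item Turn the solution into a frame field, and integrate it by one more Poisson solve.
\end{enumerate}

\subsection{Probes and their interaction matrix}
Let $\vartheta$ be polynomially small, and let $a=\vartheta^3$. Lay a square grid of side $a$ on each face, and keep the squares at distance at least $\vartheta$ from the boundary of that face. Call them $Q_1,\dots,Q_m$, with centers $x_1,\dots,x_m$. Let $\tau=1/(400m)$, and let $B_i$ be the closed disc of radius $\tau a$ about $x_i$. The $i$th \emph{probe} is $\sigma_i=\chi_i\,dz$, where $\chi_i$ is the radial tent function on $B_i$ with integral $a^2$. The number $m$, the norms $\|\sigma_i\|$ and the Lipschitz constants of the $\chi_i$ are polynomial. Define
\[
\K_{ij}=\langle K\sigma_i,\sigma_j\rangle,\qquad q(\mathbf{c})=\sum_{i,j}c_i\bar c_j\K_{ij}.
\]

\stmt{Proposition 2}{If a frame field $\omega=w\,dz$ is such that $w$ has average $c_i$ on $Q_i$, then $|\langle K\omega,\omega\rangle-q(\mathbf{c})|\le\varepsilon|\M|/8$. Every $\mathbf{c}$ with $|c_i|\le1$ for all $i$ arises from a frame field that is constant on each half of each square and on the rest of each face.}

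\pf Let $\omega'=\sum_i c_i\sigma_i$, and let $h=g\,dz\in\mathcal{A}$ have norm one. The mean value property gives $\langle h,\sigma_i\rangle=a^2g(x_i)$, and Cauchy's estimate gives $|g'|\le C\vartheta^{-2}$ on the squares. The area outside the squares is at most $CN^2\vartheta$. Hence
\[
|\langle h,\omega-\omega'\rangle|\le C|\M|\,a\vartheta^{-2}+CN\sqrt\vartheta\le\tfrac{\varepsilon}{16}\sqrt{|\M|},
\]
where we used $\frac12N^{-2}\le|\M|\le N^3$. This bounds $\|P\omega-P\omega'\|$. The first claim follows from $K=PKP$, $\|K\|\le\frac12$ and $\|P\omega\|\le\sqrt{|\M|}$. The second holds because every point of the unit disc is the midpoint of two unit complex numbers. \eop

Poisson solves can be carried out accurately in polynomial time. We prove the following finite element estimate in App.~\ref{app:fem}.

\stmt{Proposition 3}{Let $0<\theta<1/(2N)$. In time $\theta^{-O(1)}$, one can subdivide $\M$ so that the projection $\Pi_V$ onto differentials of continuous piecewise linear functions has the following property. If $\omega=w\,dz$, where $w$ is $\theta^{-1}$-Lipschitz on each face and vanishes within distance $\theta$ of the edges, then $\|\Pi\omega-\Pi_V\omega\|\le\theta$. Moreover, any $u$ with $du=\Pi\omega$ is bounded.}

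In particular, for any polynomially small $\eta$, we can compute in polynomial time a Hermitian matrix $\widehat\K$ whose entries are within $\eta$ of those of $\K$.

\subsection{Cuts of low rank}
We now come to the central estimate.

\stmt{Proposition 4}{For any polynomially small $\eta$, there is $k=O(\kappa\log^2\Lambda)$ with the following property. Every $S\subset\{1,\dots,m\}$ with $|S|\ge2$ has a partition $S=A\sqcup B$ with $|A|,|B|\ge|S|/20$, such that the block $\K_{A\times B}$ is entrywise within $\eta$ of a matrix of rank at most $k$.}

\paragraph*{A conformal model.}
The proof uses three classical theorems.
\begin{itemize}[itemsep=0pt]
\item (Koebe; see~\cite{HS}.) In genus zero, $\M^\circ$ is conformally equivalent to the Riemann sphere minus $\beta+1$ disjoint closed round discs.
\item (Ahlfors~\cite{Ahlfors}.) In any genus, there is a proper holomorphic map from $\M^\circ$ onto the unit disc of degree at most $\beta+1$.
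\item (Dufresnoy; see~\cite[Thm.~6.1]{Hayman}.) Suppose $\varphi$ is meromorphic on $\{|z|<R\}$ and its spherical area, counted with multiplicity, is at most half that of the sphere. Then $|\varphi'(0)|/(1+|\varphi(0)|^2)\le1/R$.
\end{itemize}
By the Riemann--Hurwitz formula, the local degrees at the ramification points of Ahlfors' map sum to at most $4\beta$. We use Koebe's map in genus zero and Ahlfors' map otherwise. After a M\"obius transformation, we have in both cases a proper holomorphic map $\varphi:\M^\circ\to\Omega$ of some degree $\Delta$, where $\Omega$ is the complement in the sphere of $\nu$ disjoint closed discs of $\C$, and
\[
\Delta\sqrt\nu\le\kappa .
\]
The local degrees at its ramification points sum to at most $4\kappa$. The algorithm never computes $\varphi$.

\medskip\noindent\emph{Proof of Proposition 4:}
If $|S|<40\Delta$, any split into near-equal halves works, since the block has rank at most $40\kappa$. Assume $|S|\ge40\Delta$.

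\paragraph*{Balanced circles.}
Take a smallest closed disc that contains $\varphi(x_i)$ for at least $|S|/20$ indices $i\in S$. Its radius is positive, because at most $\Delta$ indices share an image. Composing $\varphi$ with a similarity, we may assume that it is the unit disc. The disc $\{|z|\le2\}$ is covered by 16 discs of radius less than one, so by minimality it accounts for at most $\frac{16}{20}|S|$ indices. For every $t\in(1,2)$, the sets
\[
A=\{i\in S:|\varphi(x_i)|<t\},\qquad B=S\setminus A
\]
therefore have the required sizes. We draw $t$ uniformly from $(1,2)$, and let $\Gamma=\{|\varphi|=t\}$.

\paragraph*{Avoiding the probes.}
Call $i$ \emph{exceptional} if the spherical area of $\varphi$ on $Q_i$ exceeds half that of the sphere. There are at most $2\Delta$ such indices. Their rows and columns can be reproduced exactly at an extra rank of $2\Delta$, so we disregard them from now on. For any other $i$, Dufresnoy's theorem with $R=a/4$ shows that $\arctan|\varphi|$ is $(4/a)$-Lipschitz on $B_i$. It thus varies by at most $8\tau$ there, and $\Gamma$ meets $B_i$ with probability at most $40\tau$. With probability at least $9/10$, $\Gamma$ misses all these discs.

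\paragraph*{Geometry of a random cut.}
For the rest of the proof, lengths and areas refer to the metric $|d\varphi|$. For $x$ with $\varphi(x)\ne\infty$, let $\rho(x)$ be the largest $s\le1$ such that $\varphi$ maps some neighborhood of $x$ conformally onto the disc of radius $s$ about $\varphi(x)$, with $\rho=0$ at ramification points. The function $\rho$ is 1-Lipschitz. We claim that
\begin{equation}\label{eq:area}
\operatorname{area}\{|\varphi|\le2,\ \rho\le s\}\le C\kappa s\qquad(0<s\le1).
\end{equation}
The case $s=1$ holds because $\{|\varphi|\le2\}$ has area at most $4\pi\Delta$. If $\rho(x)\le s<1$, then either $x$ is joined to a ramification point by a straight segment of length at most $s$, or $\varphi(x)$ is within $s$ of $\partial\Omega$. Points of the first kind fill an area of at most $4\pi\kappa s^2$.

For the second kind, consider the complementary discs of $\Omega$ that meet $\{|z|\le3\}$, and let $r_l$ be the minimum of $1$ and the radius of the $l$th one. That disc contains a disc of radius $r_l$ inside $\{|z|\le5\}$. Hence $\sum r_l^2\le25$ and $\sum r_l\le5\sqrt\nu$. The points of $\Omega\cap\{|z|\le2\}$ within $s$ of $\partial\Omega$ thus have area at most
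\[
\min\Bigl\{4\pi,\ C\sum_l(r_ls+s^2)\Bigr\}\le C\min\{1,\sqrt\nu\,s+\nu s^2\}\le C\sqrt\nu\,s .
\]
Multiplying by $\Delta$ proves~\eqref{eq:area}.

The circle $\{|z|=t\}$ meets the $l$th disc with probability at most $2r_l$, and almost surely contains no critical value of $\varphi$. So $\Gamma$ is a union of smooth arcs and closed curves, whose expected number is at most $\Delta(1+10\sqrt\nu)$.

Let $du_i=\Pi\sigma_i$, and let $\rho_0$ be polynomially small. By the coarea formula, the expectation of $\int_\Gamma F\,ds$ is at most $\int_{|\varphi|\le2}F$ for every $F\ge0$. Using~\eqref{eq:area} and Markov's inequality, we find a set of $t$ of positive measure for which $\Gamma$ misses the probes and the following hold:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Gamma$ has at most $C\kappa$ components;
\item $\Gamma\cap\{\rho\le\rho_0\}$ has length at most $C\kappa\rho_0$;
\item $\int_{\Gamma\cap\{\rho>\rho_0/2\}}ds/\rho\le C\kappa\log(1/\rho_0)$;
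\item $\sum_i\int_\Gamma|du_i|^2\,ds\le C\sum_i\|\sigma_i\|^2$.
\end{enumerate}
Here (iii) comes from summing~\eqref{eq:area} over dyadic values of $s$, and (iv) from conformal invariance and $\|du_i\|\le\|\sigma_i\|$.

\paragraph*{Interactions pass through the cut.}
Let $i\in A$ and $j\in B$. Let $\chi$ be the function of $|\varphi|$ that equals $0$ up to $t$, equals $1$ from $t+s$ on, and is linear in between. For small $s$, it vanishes on $B_i$ and equals $1$ on $B_j$. Since $u_i$ and $u_j$ are bounded (Proposition~3), both $\chi u_i$ and $\chi u_j$ lie in $H^1(\M)$. The definition of $\Pi$ gives
\begin{align*}
\langle d(\chi u_i),du_j\rangle&=\langle d(\chi u_i),\sigma_j\rangle=\langle du_i,\sigma_j\rangle=\K_{ij},\\
\langle du_i,d(\chi u_j)\rangle&=\langle\sigma_i,d(\chi u_j)\rangle=0 .
\end{align*}
Subtracting yields $\K_{ij}=\frac12\int(u_i\nabla\bar u_j-\bar u_j\nabla u_i)\cdot\nabla\chi$. By Lebesgue's differentiation theorem, we may let $s\to0$ for almost every $t$. We fix such a $t$ in the set found above, and obtain
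\[
\K_{ij}=\frac12\int_\Gamma u_i\,{*d}\bar u_j-\bar u_j\,{*d}u_i,\qquad {*d}=-\ii(\partial-\bar\partial),
\]
where $\Gamma$ is oriented counterclockwise. Let $h_i=K\sigma_i$. Near $\Gamma$ we have $\partial u_i=h_i$ and $\bar\partial\bar u_j=\bar h_j$. Substituting $\bar\partial u_i=du_i-h_i$ and $\partial\bar u_j=d\bar u_j-\bar h_j$ gives
\begin{equation}\label{eq:green}
\K_{ij}=\ii\int_\Gamma\Bigl(u_i\bar h_j+\bar u_jh_i-\tfrac12\,d(u_i\bar u_j)\Bigr).
\end{equation}

\paragraph*{Counting the rank.}
The length of $\Gamma$ is at most $4\pi\Delta$. By (iv), each $u_i$ therefore has polynomial total variation on $\Gamma$, and has limits at the ends of each arc. The last term of~\eqref{eq:green} contributes a matrix of rank at most two per component. On each component, write $u_i$ as a constant plus a function $\tilde u_i$ of polynomial size. The constants also contribute rank at most two per component. By (i), it remains to approximate the matrix
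\begin{equation}\label{eq:rest}
\int_\Gamma\tilde u_i\,\bar h_j+\overline{\tilde u_j}\,h_i .
\end{equation}

Choose a maximal family of points $p\in\Gamma\cap\{\rho>\rho_0\}$ whose discs of radius $\rho(p)/10$ are disjoint. Each of these discs contributes at least a constant to the integral in (iii), so there are $O(\kappa\log\Lambda)$ of them. By maximality and the Lipschitz bound on $\rho$, the discs of radius $\rho(p)/4$ cover $\Gamma\cap\{\rho>\rho_0\}$. Assign each point of this set to one disc that covers it.

By Proposition~1, $h_i$ is holomorphic on the disc of radius $\rho(p)$ about $p$, with norm at most $\|\sigma_i\|$. On the part of $\Gamma$ assigned to $p$, replace $h_i$ by the first $n$ terms of its Taylor series in the coordinate $\varphi$. The pointwise error is at most $C2^{-n}\|\sigma_i\|/\rho(p)$, so the $L^1$ error on that part is at most $C2^{-n}\|\sigma_i\|$. On $\Gamma\cap\{\rho\le\rho_0\}$, replace $h_i$ by zero. By (ii), (iv) and Cauchy--Schwarz, this costs a polynomial times $\sqrt{\rho_0}$ in $L^1$.

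None of these polynomials depends on $\rho_0$ or $n$. For $\rho_0$ polynomially small and $n=O(\log\Lambda)$, the entries of~\eqref{eq:rest} thus change by at most $\eta$. All the modified forms lie in one space of dimension $O(\kappa\log^2\Lambda)$, and the rank of the modified matrix is at most twice this dimension. \eop

\subsection{Finding the cuts}
Good cuts can be found from the matrix alone. We use the maximal volume theorem~\cite{GT}: if $\mathbf{X}_{IJ}$ is a nonsingular $k\times k$ submatrix of $\mathbf{X}$ whose determinant has maximal modulus, then every entry of $\mathbf{X}-\mathbf{X}_{\cdot J}\mathbf{X}_{IJ}^{-1}\mathbf{X}_{I\cdot}$ is bounded in modulus by $k+1$ times the $(k+1)$st singular value of $\mathbf{X}$.

\stmt{Proposition 5}{Given $S$ with $|S|\ge2$, one can find in time $\Lambda^{O(k)}$ a partition $S=A'\sqcup B'$ with $|A'|,|B'|\ge|S|/40$, and vectors $\mathbf{U}_i\in\C^k$ of polynomial norm, such that $|\widehat\K_{ij}-\langle\mathbf{U}_i,\mathbf{U}_j\rangle|\le2m^2\eta$ for all $i\in A'$ and $j\in B'$.}

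\pf Enumerate all $I,J\subset S$ with $|I|=|J|\le k$ and $\widehat\K_{IJ}$ nonsingular, including the empty pair. For each, form $\mathbf{Y}=\widehat\K_{\cdot J}\widehat\K_{IJ}^{-1}\widehat\K_{I\cdot}$, and build the directed graph on $S$ with an arc $i\to j$ whenever $|\widehat\K_{ij}-\mathbf{Y}_{ij}|>2m^2\eta$. Stop when all strongly connected components have size at most $\frac{19}{20}|S|$.

This search succeeds. For the partition of Proposition~4, the $(k+1)$st singular value of $\widehat\K_{A\times B}$ is at most $2m\eta$. If this block has rank at most $k$, then some pair $I,J$ reproduces it exactly. Otherwise $k+1\le m$, and the maximal volume theorem applies. In both cases some graph has no arc from $A$ to $B$, so each of its components lies in $A$ or in $B$.

Once the search stops, order the components so that no arc goes from an earlier one to a later one. Let $A'$ be the shortest initial union of components with at least $|S|/40$ elements. It has at most $\frac{39}{40}|S|$ elements, and no arc leaves it. So $\mathbf{Y}_{A'\times B'}$ has the required accuracy, polynomial entries, and rank $k'\le k$. Find a $k'\times k'$ minor of it of maximal modulus by enumeration. By Cramer's rule, every row is a combination of the $k'$ rows of this minor with coefficients of modulus at most one. This factorization provides the vectors $\mathbf{U}_i$. \eop

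\subsection{Dynamic programming}

\stmt{Proposition 6}{In time $\exp(O(\kappa\log^4\Lambda))$, one can maximize $q$ over $\{\mathbf{c}:|c_i|\le1\}$ up to an error $\varepsilon|\M|/4$.}

\pf Apply Proposition~5 recursively, starting from $\{1,\dots,m\}$. This produces a binary tree of depth $O(\log m)$ whose leaves are single indices. Each internal node $v$ carries a set $S_v=A_v\sqcup B_v$ and vectors $\mathbf{U}_{v,i}$ for $i\in S_v$.

Restrict each $c_i$ to a net of the unit disc, and let $[\cdot]$ denote rounding to a cubic lattice in $\C^k$, both of polynomially small mesh. For $T\subset S_v$, put $\mathbf{y}_v(T)=\sum_{i\in T}[c_i\mathbf{U}_{v,i}]$, and define
\[
\tilde q(\mathbf{c})=\sum_i\widehat\K_{ii}|c_i|^2+2\operatorname{Re}\sum_v\langle\mathbf{y}_v(A_v),\mathbf{y}_v(B_v)\rangle .
\]
Every pair $i\ne j$ is separated at exactly one node. Hence, if $\eta$ and then the two meshes are chosen small enough, a maximizer of $\tilde q$ over the net has the required accuracy for $q$.

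We maximize $\tilde q$ exactly. The \emph{signature} of an assignment $(c_i)_{i\in S_v}$ is the list of the vectors $\mathbf{y}_{v'}(S_v)$ over all proper ancestors $v'$ of $v$. It consists of $O(k\log m)$ lattice coordinates, each with polynomially many possible values, so there are $\Lambda^{O(k\log m)}$ signatures. The terms of $\tilde q$ outside the subtree of $v$ depend on the assignment only through its signature. For each signature, it thus suffices to store one assignment that maximizes the sum of the terms inside the subtree.

At a leaf, this table is filled by running through the net. At an internal node, the signatures of the two children determine both the term of the node and its signature, so its table is filled by running through pairs of their entries. The total time is $\Lambda^{O(k\log m)}=\exp(O(\kappa\log^4\Lambda))$. \eop

\subsection{Discussion}\label{sec:discussion}
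The four steps combine into our first main result.

\stmt{Theorem 1}{There is a deterministic algorithm that, given a surface $\M$ of size $N$ and $\varepsilon\in(0,\frac12]$, runs in time $\exp(O(\kappa\log^4(N/\varepsilon)))$ and returns a map $f:\M\to\R^2$ with
\[
E(f)\le E^*+\varepsilon|\M| .
\]
The map is continuous and piecewise linear on a subdivision of $\M$ with $(N/\varepsilon)^{O(1)}$ triangles.}

\pf Take $\hat{\mathbf{c}}$ from Proposition~6, and the corresponding frame field $\hat\omega$ from Proposition~2. These two propositions give $\langle K\hat\omega,\hat\omega\rangle\ge\langle K\omega,\omega\rangle-\varepsilon|\M|/2$ for every frame field $\omega$. By Proposition~1, $\|\hat\omega-\Pi\hat\omega\|^2\le E^*+\varepsilon|\M|/2$.

The field $\hat\omega$ is bounded, and it is constant between polynomially many segments. Cutting it off near these segments and near the edges changes it by a polynomially small amount in $L^2$, and yields a form to which Proposition~3 applies. For polynomially small $\theta$, we thus have $\|\Pi\hat\omega-\Pi_V\hat\omega\|^2\le\varepsilon|\M|/4$. Return $f$ with $df=\Pi_V\hat\omega$. By orthogonality,
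\[
E(f)\le\|\hat\omega-\Pi\hat\omega\|^2+\|\Pi\hat\omega-\Pi_V\hat\omega\|^2\le E^*+\tfrac34\varepsilon|\M| .
\]
The remaining slack covers rounding to rational numbers (App.~\ref{app:fem}). \eop

\paragraph*{Accuracy.}
For fixed topology, the time remains quasi-polynomial in $N$ when $\varepsilon=\exp(-\log^{O(1)}N)$. The additive guarantee therefore gives a factor $1+o(1)$ whenever the optimal mean distortion is at least $\exp(-\log^{O(1)}N)$.

\paragraph*{Scope.}
The output competes with all $H^1$ maps, and in particular with all maps that are piecewise linear on the input mesh. It lives on a finer mesh, however, and like other ARAP solutions it may fold or overlap. Theorem~1 is a statement about complexity: its constants are too large for direct use.

\section{Hardness Results}\label{sec:hard}
We now show that the restrictions on topology and dimension are necessary. The Exponential Time Hypothesis (ETH) asserts that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$~\cite{IPZ}.

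\stmt{Theorem 2}{For each $d\ge2$, there are constants $\gamma,c>0$ such that it is NP-hard to compute a number $e$ with
\[
E^*\le e\le N^\gamma E^*+N^{-c}|\M| .
\]
For $d=2$, this holds for flat surfaces of genus zero. For $d\ge3$, it holds for manifolds homeomorphic to a ball. Moreover, under ETH and for any $\alpha>0$, no algorithm computes such a number in time $\exp((\beta+1)^{1/2-\alpha}\log^{O(1)}N)$ on flat surfaces of genus zero, or in time $\exp((\beta+1)^{1-\alpha}\log^{O(1)}N)$ on all flat surfaces.}

We reduce from 3-coloring a connected graph $G$ with $n$ vertices and maximum degree four. This problem is NP-hard even for planar $G$~\cite{GJS}. Under ETH, it cannot be solved in time $2^{o(n)}$ in general, or in time $2^{o(\sqrt n)}$ for planar $G$. These bounds follow from~\cite{IPZ}, since the reductions of~\cite{GJS} have linear size for lowering degrees and quadratic size for removing crossings. We encode colors as directions, as in circular coloring~\cite{Vince}. Below, $n$ is large and constants may depend on $d$.

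\subsection{Construction}
Set $\lambda=1/(4n)$ and $\ell=1+\lambda$. The width $w\le\lambda$ will be a negative power of $n$, fixed at the end.

\paragraph*{Surfaces.}
For each vertex $v$, let the \emph{body} $X_v$ be the connected $\deg(v)$-fold cover of the square annulus $[-1,1]^2\setminus(-\frac12,\frac12)^2\subset\C$, with projection $\pi_v$. Its outer boundary passes alternately over $+1$ and $-1$. Group these passages into consecutive pairs $(+,-)$ in counterclockwise order, and assign one pair to each edge at $v$. If $G$ is planar, follow the cyclic order of a plane drawing.

For each \emph{ordered} pair $(u,v)$ of adjacent vertices, take a \emph{strip} $[0,\ell]\times[-\frac w2,\frac w2]$. Respecting orientations, glue its first end to the boundary segment of $X_u$ centered at the $+$ point of the edge $uv$. Glue its second end to the segment of $X_v$ centered at the $-$ point of that edge.

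The resulting surface $\M_2$ is flat, and $\beta=2|E(G)|+1=O(n)$. For planar $G$ it has genus zero. Indeed, two strips drawn side by side along an edge join the first point of each pair to the second point of the other pair, as prescribed.

\paragraph*{Higher dimensions.}
Let $d\ge3$ and let $G$ be planar. Fill each hole of $\M_2$ with a cone of isosceles triangles with legs of length 10, which gives a disc $\widehat\M_2$. With $H=n^3$ and $t=w^3$, set
\[
\M_d=\bigl(\M_2\times[-H,H]^{d-2}\bigr)\cup\bigl(\widehat\M_2\times[-t,t]^{d-2}\bigr).
\]
This is the ball $\widehat\M_2\times[-t,t]^{d-2}$ with a collar attached along $\M_2\times\partial[-t,t]^{d-2}$, a compact codimension-zero submanifold of its boundary. Hence $\M_d$ is a ball.

For every $d\ge2$, triangulating the rectangles and product cells in the standard way gives $\M_d$ a size $N=w^{-O(1)}$.

\subsection{From colorings to flattenings}

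\stmt{Proposition 7}{If $G$ is 3-colorable, then $E^*(\M_d)\le n^Cw^3$.}

\pf Represent the colors by cube roots of unity $\zeta_v$, and set $f=\zeta_v\pi_v$ on $X_v$. For adjacent $u,v$, the points $\zeta_u$ and $-\zeta_v$ are at distance one. We join them by a unit-speed curve $\Phi$ of length $\ell$, with initial tangent $\zeta_u$ and final tangent $\zeta_v$, as follows.

Take a left turn of radius $\lambda/30$, a straight segment, and another left turn of the same radius. The total length lies between $1$ and $1+(2+4\pi)\lambda/30\le1+\lambda/2$. Then insert a full circle of circumference in $[\lambda/2,\lambda]$ to reach length $\ell$. The curvature of $\Phi$ is $O(1/\lambda)$.

On the strip $(u,v)$, define $f(s,y)=\Phi(s)+\ii y\Phi'(s)$. This matches $f$ on both bodies. The differential has positive determinant, and its singular values are $1$ and $1+O(w/\lambda)$. So $E(f)\le Cnw^3/\lambda^2$.

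For $d\ge3$, extend $f$ to each cone by sending the apex to $0$ and interpolating linearly along rays. The extension has bounded differential. Its product with the identity has energy at most $(2H)^{d-2}E(f)+Cnt^{d-2}$. \eop

\subsection{From flattenings to colorings}
We use the rigidity theorem of Friesecke, James and M\"uller~\cite{FJM}: on a bounded connected Lipschitz domain $U\subset\R^d$, every $f\in H^1(U;\R^d)$ admits $\mathbf{R}\in SO(d)$ with $\|df-\mathbf{R}\|_{L^2}\le C(U)\|\dist(df,SO(d))\|_{L^2}$.

\stmt{Proposition 8}{There is a constant $C$ such that if $E(f)\le n^{-C}w$ for some map $f$ on $\M_d$, then $G$ is 3-colorable.}

\pf The set $X_v\times[-H,H]^{d-2}$ (just $X_v$ if $d=2$) consists of $n^{O(1)}$ cubes of side $\frac12$, connected through facets. Apply the rigidity theorem and Poincar\'e's inequality to each pair of adjacent cubes, and chain the estimates. This gives a rigid motion $x\mapsto\mathbf{t}_v+\mathbf{R}_vx$ which, in the coordinates $\pi_v\times\mathrm{id}$, is within $n^{O(1)}\sqrt{E(f)}$ of $f$ in $H^1$ on this set.

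Fix a unit cube in $[-H,H]^{d-2}$ with center $\mathbf{y}$, and consider its product with a strip (if $d=2$, take the strip itself and $\mathbf{y}=0$). Each of its two ends has measure $w$. By the trace theorem and Cauchy--Schwarz, the average of $f$ over an end is within $n^{O(1)}\sqrt{E(f)/w}$ of the average of the corresponding rigid motion. Along the strip, $|\partial_sf|\le1+\dist(df,SO(d))$, so the two averages of $f$ differ by at most $\ell+C\sqrt{E(f)/w}$. For $C$ large, the two strips of an edge $uv$ therefore give
\begin{equation}\label{eq:cable}
\bigl|\mathbf{t}_u-\mathbf{t}_v+(\mathbf{R}_u-\mathbf{R}_v)\mathbf{y}\pm(\mathbf{R}_u+\mathbf{R}_v)\mathbf{e}_1\bigr|\le1+2\lambda .
\end{equation}
Taking the difference between the two signs yields $|\mathbf{R}_u\mathbf{e}_1+\mathbf{R}_v\mathbf{e}_1|\le1+2\lambda$.

For $j\ge3$, taking $\mathbf{y}=\pm(H-1)\mathbf{e}_j$ in~\eqref{eq:cable} yields $|(\mathbf{R}_u-\mathbf{R}_v)\mathbf{e}_j|\le2/(H-1)$. As $G$ is connected, the vectors $\mathbf{R}_v\mathbf{e}_j$ agree for all $v$ up to $O(n^{-2})$. So each $\mathbf{R}_v\mathbf{e}_1$ is within $O(n^{-2})$ of a unit vector $\zeta_v$ in one fixed plane. In every dimension, we conclude that $|\zeta_u+\zeta_v|\le1+3\lambda$ on edges.

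If $\psi\in[0,\pi]$ is the angle between $\zeta_u$ and $\zeta_v$, this reads $2\cos(\psi/2)\le1+3\lambda$, which forces $\psi\ge2\pi/3-6\lambda$. Taken modulo $2\pi/3$, the arguments of the $n$ vectors $\zeta_v$ leave a gap of length at least $2\pi/(3n)>6\lambda$. Hence all the $\zeta_v$ lie in three arcs, each shorter than $2\pi/3-6\lambda$. Adjacent vertices lie in different arcs, so the arcs define a 3-coloring. \eop

\noindent\emph{Proof of Theorem 2:}
Let $C$ be an integer that works in Propositions~7 and~8, and note that it does not depend on $w$. Set $w=n^{-2C-2}$, so that $N=n^{O(1)}$. Choose $\gamma$ and $c$ such that $N^\gamma\le1/w$ and $N^{-c}|\M_d|\le n^{-C}w/2$. If $G$ is 3-colorable, then
\[
e\le n^Cw^2+\tfrac12n^{-C}w<n^{-C}w .
\]
Otherwise $e\ge E^*\ge n^{-C}w$. So $e$ decides 3-colorability. Since $\beta=O(n)$, the two excluded running times would be $2^{o(\sqrt n)}$ and $2^{o(n)}$ respectively, contradicting ETH. \eop

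\section{Conclusions}
On a surface of fixed topology, the least ARAP distortion can be reached to high accuracy in quasi-polynomial time, however curved or non-convex the surface is. Holes and handles cost time exponential in $\sqrt\beta$ and $\beta$ respectively, and under ETH these exponents are optimal. This also delimits what methods such as PTU can promise. Parallel transport unfolds a surface exactly when an exact unfolding exists. Once the loops around many holes must be closed by slight bending, no polynomial-time method stays within a constant factor of the optimum unless $\mathrm{P}=\mathrm{NP}$.

Several questions remain open. We do not know whether discs can be handled in time polynomial in $N/\varepsilon$. Proposition~1 is specific to the ARAP energy, so energies that forbid folds would need a different algorithm. In dimensions three and higher, Theorem~2 shows that any efficient guarantee must restrict the geometry as well as the topology, and it would be useful to identify the weakest such restriction.

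\appendix
\section{Proof of Proposition 3}\label{app:fem}
In this appendix, ``poly'' stands for $\theta^{-O(1)}$. Let $du=\Pi\omega$, so that $\|du\|\le\|\omega\|\le\mathrm{poly}$, and let $r$ be the distance to the vertex set of $\M$.

\paragraph*{Away from the vertices.}
Given a point $x$ that is not a vertex, unfold the surface across the nearest edge, or reflect $u$ evenly if that edge lies on the boundary. Then $x$ is the center of a Euclidean disc of radius $r(x)/N^{O(1)}$, on which $u$ solves a Poisson equation with right-hand side $O(1/\theta)$. Interior estimates show that $u$ is continuous there. Summing the interior $H^2$ estimates over such discs gives
\begin{equation}\label{eq:weighted}
\|r\,\nabla^2u\|_{L^2(\M)}\le\mathrm{poly}.
\end{equation}

\paragraph*{Near a vertex.}
Within distance $\theta$ of a vertex, $\M$ is a cone or a sector of angle at most $\pi N$. There $u$ is harmonic, with Neumann conditions on the sides of a sector. Separation of variables writes $u$ as a constant $u_0$ plus a series of terms $r^\mu Y_\mu$, where the $Y_\mu$ are orthogonal trigonometric modes of frequency $\mu\ge1/N$. Hence $u$ is bounded, and for $s\le\theta$,
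\[
\int_{r<s}\Bigl(|\nabla u|^2+\frac{|u-u_0|^2}{r^2}\Bigr)\le(1+N^2)\Bigl(\frac s\theta\Bigr)^{2/N}\int_{r<\theta}|\nabla u|^2 .
\]
Take $s=\theta^{CN}$ with $C$ large. Near each vertex, replace $u$ by $u_0+\chi(r/s)(u-u_0)$, where $\chi$ is smooth, vanishes on $[0,\frac12]$, and equals $1$ on $[1,\infty)$. The new function $\tilde u$ satisfies $\|d\tilde u-du\|\le\theta/2$, still obeys~\eqref{eq:weighted}, and is constant within distance $s/2$ of each vertex.

\paragraph*{A graded mesh.}
Let $\theta'=\theta^{C'}$ with $C'$ large. Take a shape-regular triangulation of the unit equilateral triangle, invariant under its symmetries, whose elements at distance $r'$ from the corners have diameter comparable to $\theta'\max(r',s)$. It has $O(\theta'^{-2}\log(1/s))=\mathrm{poly}$ elements. Transfer it affinely to every face. By symmetry, the subdivisions agree along edges.

The affine maps and their inverses have norm $N^{O(1)}$. So every element on which $\tilde u$ is not constant has aspect ratio $N^{O(1)}$ and diameter at most $N^{O(1)}\theta'r$. By the standard interpolation estimate, the differential of the piecewise linear interpolant of $\tilde u$ is within $N^{O(1)}\theta'\|r\nabla^2\tilde u\|\le\theta/2$ of $d\tilde u$. Since $\Pi_V\omega=\Pi_V\,du$ is the best approximation of $du$ by such differentials, $\|du-\Pi_V\omega\|\le\theta$. \eop

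\paragraph*{Arithmetic.}
The vertices of the subdivision can be given rational barycentric coordinates with polynomially many bits. Rounding the shape of each face to rational coordinates changes the $L^2$ inner product by a factor as close to one as desired, and hence changes $\Pi_V$ equally little in operator norm. The forms to which we apply $\Pi_V$ can be replaced by rational piecewise constant forms that are close in $L^2$. The whole algorithm therefore runs in exact rational arithmetic, with polynomial overhead.

\end{document}
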